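# Score-Based Learning Is Universal in Two-Player Zero-Sum Games with Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based learning with exponential decay converges at every temperature in two-player zero-sum matrix games. Its imperfect-information version, IESL, has been observed to converge above a threshold temperature, and binary search has been proposed for locating that threshold. We determine which sets of convergent temperatures can occur. Starting from a symmetric zero-sum game in which each player privately writes a binary word, we show that IESL reproduces every positive polynomial score network exactly, and hence approximates every smooth flow. We then prove that, on any prescribed compact range of temperatures, a single two-player zero-sum game realizes every effectively open set as its set of convergent temperatures, with the initial score selecting the set. For multi-player games we obtain an exact characterization: on such a range, the sets of temperatures giving convergence to a linearly stable rest point are precisely the effectively open sets. A threshold therefore need not exist, and can be uncomputable when it does. Furthermore, convergence from the uniform policy is undecidable in two-player zero-sum games.

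## 1 Introduction

### 1.1 Background

A simple way to learn in a game is to keep an exponentially decaying average of each action's payoff and to play the softmax of these scores. The softmax temperature $\epsilon$ controls how far the rest points are from Nash equilibrium.

In normal form, this dynamic has strong guarantees. It converges at every temperature in two-player zero-sum games [2] and in weighted zero-sum polymatrix games [4]. Gao and Pavel [3] proved convergence in $\mu$-hypomonotone games with finitely many rest points whenever $\epsilon>\mu$.

With imperfect information, the rule can be run at every information set, with advantages in place of payoffs. Lu, Zhu and Zhao [1] call this *imperfect-information exponential-decay score-based learning* (IESL). Its rest points are the logit agent quantal response equilibria [5]. Up to a change of time scale, it is also the continuous-time form of behavioral magnetic mirror descent with a uniform magnet [6].

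### 1.2 Recent Works

Lu et al. [1] prove local convergence of IESL under a hypomonotonicity condition. In two-player Leduc poker they observe convergence at $\epsilon=0.025$ and oscillation at $\epsilon=0.02$. They suggest that this threshold reflects the structure of the game, and recommend bisection on $\epsilon$.

Sokota et al. [6] report convergence of the behavioral dynamic in zero-sum benchmarks, without a guarantee. The known guarantees concern modified algorithms, which use the sequence form [6], transformed rewards [7], or bidilated regularization with depth-dependent learning rates [8]. When the state is observed and players move in turn, backward induction applies [9].

On the negative side, unregularized replicator dynamics can be chaotic in zero-sum games [10], and there are topological barriers to global convergence [11, 12]. The closest results to ours are due to Andrade, Frongillo and Piliouras. They show that replicator dynamics on general matrix games can approximate arbitrary systems [13] and simulate Turing machines [14]. Their games are not required to be zero-sum, and their dynamic has no decay. In normal form, imposing both features forces convergence.

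### 1.3 Motivations & Contributions

Two questions remain. Does zero-sum structure still constrain the dynamic when players make several private decisions? And what can be said about the set of temperatures at which it converges? Our answers are as follows.

- **Exact simulation.** Every positive polynomial score network is the restriction of IESL to an invariant subspace of a symmetric two-player zero-sum game, at all temperatures simultaneously (Theorem 1). These games therefore approximate every smooth flow (Theorem 2).
- **Characterization of convergent temperatures.** The temperatures giving convergence to a linearly stable rest point always form an effectively open set (Theorem 3). On a prescribed compact range, one multi-player game realizes all such sets, robustly in the initial score. One two-player zero-sum game realizes them all as sets of convergent temperatures (Theorem 4).
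- **Undecidability.** No algorithm decides whether IESL converges from the uniform policy in a given two-player zero-sum game (Theorem 5). Thus hypomonotonicity cannot be sharpened to a decidable condition that is both necessary and sufficient.

## 2 Preliminaries

### 2.1 Game Description & Useful Notations

We use the model of [1], with undiscounted rewards. Finitely many players move simultaneously for $T$ steps, and the sets of states, actions and observations are finite. An information set $x$ is a player's own sequence of past observations and actions, so recall is perfect. Information sets that no policy reaches are discarded. A game is *rational* if its probabilities and rewards are rational numbers.

For a fully mixed joint policy $\pi$, let $Q_\pi(x,a)$ be the acting player's expected return, conditional on reaching $x$ and playing $a$. The advantage is
$$w(\pi)(x,a)=Q_\pi(x,a)-\sum_{a'}\pi(x,a')Q_\pi(x,a').$$

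**Definition 1.** A *word game* has two players, actions $\{0,1\}$, and no chance moves or informative observations. The players write words $\omega,\omega'\in\{0,1\}^T$ one letter at a time. The first player then receives $U(\omega,\omega')$ from the second, where $U(\omega,\omega')=-U(\omega',\omega)$.

A word game is thus a symmetric zero-sum matrix game in which a pure strategy is chosen letter by letter.

### 2.2 IESL & Convergent Temperatures

After rescaling time to make the learning rate one, IESL is
$$\dot y=w(\pi)-y,\qquad \pi(x,a)\propto \exp\big(y(x,a)/\epsilon\big).\tag{1}$$

With two actions, only the difference $y_x=y(x,1)-y(x,0)$ affects play. Write $\sigma(u)=1/(1+e^{-u})$, and call $Q_\pi(x,1)-Q_\pi(x,0)$ the *gap* at $x$. Then
$$\dot y_x=Q_\pi(x,1)-Q_\pi(x,0)-y_x,\qquad \pi(x,1)=\sigma(y_x/\epsilon).\tag{2}$$
The sums $y(x,1)+y(x,0)$ converge whenever the policy does, and contribute only the eigenvalue $-1$ to the Jacobian. We therefore work with (2) in two-action games.

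**Definition 2.** Fix a game and an initial score. Let $\mathcal C$ be the set of $\epsilon>0$ at which the policy converges. Let $\mathcal C_s\subseteq\mathcal C$ be the set at which the score converges to a *linearly stable* rest point, meaning that all eigenvalues of the Jacobian have negative real part.

**Definition 3.** A set $W\subseteq\mathbb R$ is *effectively open* if it is the union of a computably enumerable family of open intervals with rational endpoints.

## 3 Game Construction

### 3.1 Score Networks

**Definition 4.** A *score network* is a system
$$\dot y_j=g_j(p)-y_j,\qquad p_j=\sigma(y_j/\epsilon),\qquad j=1,\dots,d,\tag{3}$$
in which each $g_j$ is a polynomial with rational coefficients that is positive on $[0,1]^d$.

No relation among the $g_j$ is required. To turn them into payoffs, we use the classical unbiased estimators of polynomials [15].

**Lemma 1.** *For all large $K$ there are positive rational-valued functions $\hat g_j$ on $\{0,\dots,K\}^d$ such that $\mathbb E\,\hat g_j(k)=g_j(p)$ whenever the $k_i\sim\mathrm{Bin}(K,p_i)$ are independent. Changing one $k_i$ by one changes $\hat g_j$ by $O(1/K)$.*

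The proof is in Appendix A.1.

### 3.2 Main Game

Fix such a $K$. Choose an integer $D$ for which all the numbers
$$M_j(k)=D\hat g_j(k)-K$$
are positive integers. Each position of a word receives a label, determined by the preceding letters:

1. The first $dK$ positions form $d$ blocks of length $K$, labeled $1,\dots,d$. Let $k_i$ be the number of ones in block $i$.
2. The next $M_1(k)$ positions are labeled $1$, the following $M_2(k)$ are labeled $2$, and so on.
3. The remaining positions, up to $T=dK+\max_k\sum_jM_j(k)$, are unlabeled padding.

An information set inherits the label of the position about to be written. Let $N_j(\omega)$ count the positions labeled $j$, so that $N_j(\omega)=D\hat g_j(k)$. Let $S_j(\omega)$ count the ones at those positions. The payoff is
$$U(\omega,\omega')=\frac1D\sum_{j=1}^d\Big(S_j(\omega)N_j(\omega')-N_j(\omega)S_j(\omega')\Big).\tag{4}$$
This is a rational word game, computable from the network.

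### 3.3 Intrinsic Relationship

Call a score *label-constant* if it equals some $y_j$ at all information sets labeled $j$, for both players, and equals zero on the padding. These scores form a linear subspace. It contains the zero score, which gives the uniform policy.

**Theorem 1.** *In the game (4), suppose both players write $1$ with probability $p_j$ at every information set labeled $j$. Then the gap at every such information set is exactly $g_j(p)$. Consequently, for every $\epsilon>0$, the label-constant scores are invariant under IESL, and IESL restricted to them is the network (3).*

The proof is in Appendix A.2. The mechanism is that each letter earns a reward of conditional mean zero. A player's early letters change the stakes of the opponent's decisions, but leave the player's own continuation value unchanged.

**Theorem 2.** *Let $F$ be a $C^r$ vector field on $\mathbb R^d$ with $1\le r<\infty$, and let $\epsilon,\tau>0$. There is a rational word game in which IESL has a $d$-dimensional invariant subspace with the following property. In suitable affine coordinates on that subspace, its vector field is within $\tau$ of $F$ in $C^r([-1,1]^d)$.*

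The proof is in Appendix A.3. Every behavior that survives small $C^r$ perturbations on a compact region therefore occurs in two-player zero-sum games. This includes hyperbolic periodic orbits and chaotic horseshoes.

The static game is easy to solve. Against the all-ones word, a letter $a$ labeled $j$ earns $g_j(\mathbf 1)(a-1)\le0$, so always writing $1$ is an equilibrium. Moreover, if the same words are chosen in a single move, (1) converges at every temperature [2, 3]. The complicated behavior comes entirely from learning the word letter by letter.

## 4 Convergence Analysis

### 4.1 Restriction on Convergent Temperatures

Convergence to a linearly stable rest point has a finite certificate. The corresponding observation for basins of attraction appears in [16].

**Theorem 3.** *For every rational game and rational initial score, $\mathcal C_s$ is effectively open.*

The proof is in Appendix A.4.

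### 4.2 Realization of Convergent Temperatures

We now show that this is the only restriction. Fix $I=[\epsilon_1,\epsilon_2]$ with rational $0<\epsilon_1<\epsilon_2$. We need one network that performs an unbounded computation correctly at a continuum of temperatures, and that also measures the temperature to unbounded precision.

**Lemma 2.** *There is a score network with variables $y_0,\dots,y_d$, with $g_0=1$ and $\frac12\le g_j\le\frac32$, that has the following property. From a program enumerating an effectively open set $W$, one can compute a rational $y^\circ\in[\frac12,\frac32]^d$ and a rational $\delta>0$. Let $\epsilon\in I$, hold $y_0=1$, and let $y=(y_1,\dots,y_d)$ satisfy*
$$\dot y_j=g_j(p)-y_j+f_j(t),\qquad \|y(0)-y^\circ\|_\infty\le\delta,\qquad \|f(t)\|_\infty\le\delta e^{-0.9t}.$$

- *If $\epsilon\in W$, then $y$ converges exponentially to a linearly stable rest point of the unperturbed network.*
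- *If $\epsilon\notin W$, then some coordinate has $\limsup y_j-\liminf y_j\ge1/10$.*

The proof is in Appendix B. It stores numbers in the logarithms of very small score differences. The resulting slow cycling is familiar from heteroclinic networks [17, 18], and computation with piecewise constant speeds goes back to work on hybrid systems [19]. The additional difficulty here is that only two speeds are available, neither is zero, and their ratio depends on $\epsilon$.

**Theorem 4.** *There are two rational games, depending only on $I$, with the following properties.*

1. *The first is a word game. For every effectively open $W$, there is a rational initial score for which*
$$\mathcal C\cap I=W\cap I.$$
2. *The second is a multi-player normal-form game with two actions per player. For every effectively open $W$, there is an open ball of initial scores, each of which gives*
$$\mathcal C\cap I=\mathcal C_s\cap I=W\cap I.$$

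*The initial score and the ball are computable from a program for $W$. In particular, the sets $\mathcal C_s\cap I$ arising from rational games and rational initial scores are exactly the sets $W\cap I$ with $W$ effectively open.*

The proof is in Appendix A.5.

### 4.3 Undecidability from the Uniform Policy

Theorem 4 places the input in the initial score. It can instead be placed in the game.

**Theorem 5.** *Let $\epsilon=1/\ln2$, so that $\pi(x,a)\propto2^{y(x,a)}$. From a Turing machine one can compute a rational word game in which IESL, started from zero scores, converges if and only if the machine halts.*

The proof is in Appendix A.6.

## 5 Effect of $\epsilon$ in IESL

Each of the following occurs on $I$ in the single zero-sum game of Theorem 4.

**No threshold.** Let $W$ be a computable union of infinitely many disjoint rational intervals in $I$. Convergence and oscillation then alternate infinitely often as $\epsilon$ decreases.

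**Failure of bisection.** Let $W$ consist of a short interval just above $\epsilon_1$ and a short interval around $\epsilon_2$. Even with a perfect convergence test, bisection returns a temperature near $\epsilon_2$. It misses the lowest convergent temperatures by a factor close to $\epsilon_2/\epsilon_1$, which can be arbitrarily large.

**An uncomputable threshold.** Let $\epsilon_c\in I$ be the uncomputable limit of a computable decreasing sequence of rationals [20], and let $W=(\epsilon_c,\infty)$. There is now a sharp threshold, but no algorithm approximates it to a requested precision.

**Misleading tests.** Cover the rationals by a computable sequence of intervals of total length less than $|I|/100$. IESL then converges at every rational temperature in $I$, yet fails to converge on more than 99% of $I$ by measure.

## 6 Conclusion

### 6.1 Overview

The convergence of score-based learning in zero-sum matrix games does not survive splitting a move into several private decisions. In such games IESL can approximate any smooth flow and carry out any computation. On a compact range, its dependence on temperature can be as complicated as any effectively open set. These results are consistent with the sufficient condition in [1], but they show that the threshold seen in poker is not a general property of the dynamic.

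### 6.2 Limitation & Future Work

The zero-sum results concern trajectories in an invariant subspace. It contains the uniform policy, but we do not prove that it attracts nearby scores. Robustness to all small changes of the initial score is established only for the multi-player game.

Our convergence results are for continuous time, and Theorem 4 covers a prescribed compact range of temperatures. The games are very large, and we draw no conclusion about Leduc poker itself. It remains open to identify natural classes of imperfect-information games in which convergence is monotone in $\epsilon$.

## Appendix A: Proofs of Lemma 1 and the Theorems

### A.1 Proof of Lemma 1

Write $(k)_n=k(k-1)\cdots(k-n+1)$. Obtain $\hat g_j$ from $g_j$ by replacing each monomial $\prod_i p_i^{n_i}$ with $\prod_i(k_i)_{n_i}/(K)_{n_i}$. The identity $\mathbb E(k_i)_n=(K)_np_i^n$ gives unbiasedness.

Uniformly in $k$, we have $\hat g_j(k)=g_j(k/K)+O(1/K)$. Since $g_j$ is Lipschitz and bounded away from zero on the cube, positivity and the increment bound follow. ∎

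### A.2 Proof of Theorem 1

The game is symmetric, so consider the first player. The opponent's word $\omega'$ is independent of that player's history. By Lemma 1, $\mathbb E N_j(\omega')=Dg_j(p)$. Each label is determined before its letter is drawn, so $\mathbb E S_j(\omega')=p_jDg_j(p)$. Substituting into (4),
$$\mathbb E_{\omega'}U(\omega,\omega')=\sum_jg_j(p)\big(S_j(\omega)-p_jN_j(\omega)\big).$$

Thus a letter $a$ labeled $j$ earns $g_j(p)(a-p_j)$, and padding earns nothing. At an information set labeled $j$, past earnings do not depend on the current action. Every later earning has conditional mean zero, whatever its label turns out to be. The gap is therefore $g_j(p)$. On the padding it is zero.

Hence every solution of (3) gives a label-constant solution of (2). Uniqueness of solutions gives invariance. ∎

### A.3 Proof of Theorem 2

Choose $c>0$ with $c|\xi_j+F_j(\xi)|\le1/3$ on $[-2,2]^d$ for all $j$, and set $y_j=1+c\xi_j$. Let $\kappa$ be a smooth $[0,1]$-valued cutoff that equals one on $[-1,1]^d$ and is supported in $(-2,2)^d$. Define
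$$g_j=1+c\,\kappa(\xi)\big(\xi_j+F_j(\xi)\big).$$

As a function of $p$, this extends to a $C^r$ function on $[0,1]^d$ that is at least $2/3$. On $[-1,1]^d$, equation (3) reads $\dot\xi=F(\xi)$. Approximate the $g_j$ in $C^r$ by rational polynomials and apply Theorem 1. ∎

### A.4 Proof of Theorem 3

Let $F_\epsilon$ be the vector field of (1), and let $y_\epsilon(t)$ be the trajectory. A *certificate* consists of a rational inner product, a rational point $c$, positive rationals $t,r,\mu$, and a closed rational interval $J\subset(0,\infty)$. For all $\epsilon\in J$, all $y$ with $\|y-c\|\le r$, and all unit vectors $\xi$, it must satisfy
$$\|y_\epsilon(t)-c\|<r,\qquad \|F_\epsilon(c)\|<\mu r,\qquad \langle\xi,DF_\epsilon(y)\xi\rangle<-\mu .$$

The field and its derivative are computable. Trajectories stay in a computable bounded box, so $y_\epsilon(t)$ is computable by Euler's method. Strict inequalities between computable functions on these compact sets are semidecidable [22]. Certificates can therefore be enumerated.

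Given a certificate, on the boundary of the ball we have
$$\langle y-c,F_\epsilon(y)\rangle\le r\|F_\epsilon(c)\|-\mu r^2<0.$$
The ball is forward invariant, and the flow contracts it to a linearly stable rest point. Thus $J\subseteq\mathcal C_s$.

Conversely, let $\epsilon\in\mathcal C_s$. Lyapunov's matrix inequality at the limit point supplies an inner product and $\mu$. Take $r$ small, then $c$ close to the limit, and then $t$ large. The inequalities persist on an interval around $\epsilon$. So $\mathcal C_s$ is the union of the interiors of the certified intervals. ∎

### A.5 Proof of Theorem 4

Part 1 follows by applying Theorem 1 to the network of Lemma 2, with the label-constant initial score $(1,y^\circ)$.

For part 2, use the same network. Introduce players $(j,l)$ for $0\le j\le d$ and $1\le l\le K+1$. Action $0$ pays zero. Action $1$ pays player $(j,l)$ the amount $\hat g_j(k)$, where $k_i$ counts the players $(i,l')$ with $l'\ne l$ who choose $1$. Define the spread
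$$\Delta=\max_{j,l,l'}|y_{j,l}-y_{j,l'}|.$$

The counts used by $(j,l)$ and $(j,l')$ differ by exchanging one player in each group. By Lemma 1, their gaps differ by $O(\Delta/K)$, uniformly for $\epsilon\in I$. For large $K$ this gives
$$\Delta(t)\le e^{-0.9t}\Delta(0).$$
Also $y_{0,l}(t)-1=e^{-t}(y_{0,l}(0)-1)$.

Suppose all initial scores are within $\vartheta$ of their values in $(1,y^\circ)$. Then $(y_{j,1})_{j\ge1}$ solves the network with $y_0=1$, up to a perturbation $O(\vartheta e^{-0.9t})$. Lemma 2 applies when $\vartheta$ is a small fixed multiple of $\delta$.

For $\epsilon\in W$, the Jacobian at the limit preserves the subspace $\Delta=0$. It is stable there by Lemma 2. It is stable on the quotient because the estimate for $\Delta$ also holds for the linearized flow. This proves part 2. The final assertion follows from part 2 and Theorem 3. ∎

### A.6 Proof of Theorem 5

Apply Lemma 2 with $I=[1,2]$. Let $W=\mathbb R$ if the machine halts and $W=\emptyset$ otherwise. A program for $W$, and hence $y^\circ$ and $\delta$, is computable from the machine. Substitute $p_0=\sigma(\ln2)=2/3$ into the $g_j$, which keeps their coefficients rational.

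Add a variable whose polynomial is the constant $1$. Started from zero, its probability is
$$q(t)=\sigma\big((1-e^{-t})\ln2\big).$$
This increases to $2/3$, with $2/3-q(t)\le e^{-t}$.

For a small rational $\vartheta>0$, let $\zeta$ be the piecewise linear function that equals one up to $q(\ln2)$ and zero from $q(\ln2+\vartheta)$ onward. Compute a rational polynomial $R$ within $\vartheta$ of the continuous function $\zeta(q)/(2/3-q)$ on $[0,1]$. Replace $g_j$ by
$$g_j+(2/3-q)R(q)\,(2y_j^\circ-g_j).$$
This is within $O(\vartheta)$ of a convex combination of $g_j$ and $2y_j^\circ$, so it is positive on the cube.

Start the new network at zero. Until time $\ln2$ we have $\dot y_j=2y_j^\circ-y_j+O(\vartheta)$. Hence $y(\ln2+\vartheta)=y^\circ+O(\vartheta)$. From then on, the added term is $O(\vartheta e^{-t})$.

Taking $\vartheta$ to be a small fixed multiple of $\delta$, Lemma 2 shows that the network converges exactly when the machine halts. Theorem 1 supplies the word game. ∎

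## Appendix B: Proof of Lemma 2

We describe an ideal machine (B.1–B.2), implement it as a score network (B.3), bound the errors (B.4–B.5), and determine when the network converges (B.6).

### B.1 A Machine with Two Speeds

The machine has finitely many registers, each with a *depth* $L_i$. One register is the *sensor* $h$. The others are *working registers*, and one of these is the *timer*.

A *phase* declares each register *up* or *down*. Up registers lose depth at a common speed. Down registers gain depth $\rho$ times as fast, where $2<\rho<3$. The phase ends when an up working register, its *trigger*, reaches depth zero. The phase and its trigger determine the next phase, in which that trigger is down. The sensor never ends a phase. If it reaches zero while up, it stays there.

We use three operations. Each has two phases, and begins and ends with the timer at depth zero. The timer is always the trigger of the second phase.

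**Scale$(i,J)$.** In the first phase only $i$ is up, so every other register gains $\rho L_i$. In the second, $i$ and the registers in $J$ are down, and all others are up. The net effect is
$$L_i\mapsto\rho^2L_i,\qquad L_j\mapsto L_j+\rho(1+\rho)L_i\quad(j\in J),$$
with all other depths unchanged.

**Lift$(i)$.** This is Scale$(i,\emptyset)$ with the sensor up in both phases. The sensor loses depth $(1+\rho)L_i$, stopping if it reaches zero.

**Compare$(i,j)$.** In the first phase only $i$ and $j$ are up. The shallower one is the trigger, and selects the branch of the program. In the second phase these two are down and all others are up. Both gain $(\rho^2-1)\min(L_i,L_j)$ in total, so their difference is preserved. All other depths are unchanged.

### B.2 The Program

Besides the timer, the working registers are a *unit* $o$, an *input register*, three *accumulators* $A,B,C$, and two registers for each counter of a counter machine. Define the *value* of a register by
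$$X_i=\frac{\rho}{1+\rho}\,\frac{L_i}{L_o}.$$

A *round* applies Scale$(i,\emptyset)$ to each counter register and accumulator, then to the input register, and finally applies Scale$(o,J)$. It adds one to $X_j$ for $j\in J$, preserves the other working values, and divides $X_h$ by $\rho^2$.

A *clearing round* does not scale the accumulators, and takes $J=\{A,B,C\}$. It acts on their values by $X\mapsto X/\rho^2+1$.

A counter with content $c$ uses registers $i,i'$ with
$$X_i-X_{i'}=2c-1.$$
An increment is two rounds with $J=\{i\}$, and a decrement is two rounds with $J=\{i'\}$. A zero check is Compare$(i,i')$ followed by a round with $J=\emptyset$.

On input $\nu\ge1$, the timer starts at depth zero, the input register at depth $2\nu\Lambda$, and every other register at depth $\Lambda$. The first round is modified in two ways:

- The scaling of the input register adds to the first register of the first counter, increasing its value by $2\nu$.
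- The scaling of the unit adds to the second register of every counter.

Afterward the first counter holds $\nu$ and the others hold zero.

Counter machines compute all partial recursive functions [21]. Hence there is one finite program that, on input $\nu$, runs forever and lists the $\nu$-th computably enumerable set of pairs of positive integers. For each listed pair $(m,n)$, we have it perform the following steps:

1. Use rounds to add $m$, $n$ and $20$ to $X_A$, $X_B$ and $X_C$, respectively.
2. Perform the *test* Scale$(A,\{h\})$, Lift$(B)$, Lift$(C)$. The two phases of Lift$(C)$ are called *armed*.
3. Run $m+n+20$ clearing rounds.

The program has finitely many phases, and its sequence of phases does not depend on $\rho$.

### B.3 The Network

**Encoding the phases.** Use one $\pm1$ bit for each phase, one *flag* for each transition, one *direction bit* for each register, and one *arm bit*. Identify a phase with the following sign pattern. Its own phase bit is $+1$, and all other phase bits and all flags are $-1$. A direction bit is $+1$ exactly when its register is up. The arm bit is $+1$ exactly when the phase is armed.

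A transition with trigger $i$ follows a path of single flips:

1. Raise its flag.
2. Change the arm bit if necessary.
3. Change the other bits in which the two phases differ, except the direction bit of $i$.
4. Lower the flag.
5. Flip the direction bit of $i$.

Each flip gives a *rule* $(s,i,k)$: in pattern $s$, trigger $i$ flips bit $k$. Identical rules are counted once. Patterns with a raised flag belong to only one path, and the penultimate pattern of a path determines its last flip. So each edge of the sign cube carries at most one rule, and only a phase can have more than one outgoing rule.

**The ideal equations.** Choose smooth functions as follows.

- $\phi$ is odd, $|\phi|\le1$, and $\phi=1$ on $[1/4,\infty)$.
- $\chi$ takes values in $[0,1]$, vanishes on $(-\infty,1/2]$, and equals one on $[3/4,\infty)$.
- $\beta$ takes values in $[0,1]$, equals one on $[1/8,1/2]$, and vanishes outside $[1/16,3/4]$.
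- $\psi$ is odd and concave on $[0,\infty)$, with $\psi(u)=u$ on $[0,1]$ and $\psi=21/20$ on $[11/10,\infty)$.

Let $\rho_0$ be the increasing affine map from $I$ onto $[9/4,11/4]$, and put
$$\alpha(u)=\tfrac12+\Big(\tfrac12+\tfrac1{2\rho_0(\epsilon)}\Big)\big(1-\chi(-u)\big).$$

The variables are the bits $b_k$, the registers $v_i$ with depths $L_i=-\ln v_i$, a *latch* $\lambda$, and a *brake* $z$. Write $b_i$ for the direction bit of register $i$. The equations are
$$\begin{aligned}
\dot b_k&=-b_k+(1-\chi(z))\big(\phi(b_k)+H_k\big),\\
H_k&=-3\sum_{(s,i,k)}s_k\,\chi(v_i)\prod_{l\ne k}\chi(s_lb_l),\\
\dot v_i&=-v_i+(1-\chi(z))\,\alpha(b_i)\psi(v_i),\\
\dot\lambda&=-\lambda+\phi(\lambda)+3\chi(b_{\rm arm})\beta(v_h),\\
\dot z&=-z+\big(\tfrac12+\chi(\lambda)\big)\psi(z).
\end{aligned}\tag{5}$$
The sum runs over the rules that flip $k$. At most one of its terms is nonzero. Thus (5) has the form $\dot\xi=-\xi+P(\xi)$ with $\|P\|_\infty\le4$.

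**Polynomial realization.** Set $y_0=1$ and $y_j=1+\xi_j/10$. The map
$$(u,\epsilon)\mapsto(p,p_0)=\big(\sigma((1+u/10)/\epsilon),\ \sigma(1/\epsilon)\big)$$
is a diffeomorphism from $\mathbb R\times(0,\infty)$ onto $(0,1)\times(1/2,1)$. It sends $u=0$ to $p=p_0$.

Multiply each of $\phi(u),\chi(u),\chi(-u),\beta(u),\psi(u),\alpha(u)$ by a smooth $[0,1]$-valued cutoff that equals one on $[-6,6]\times I$ and is supported close to that rectangle. Each becomes a smooth function of $(p,p_0)$ on the closed unit square. Approximate it there in $C^2$ by a rational polynomial, marked with a tilde.

For $\chi$ and $\psi$, subtract from the approximant its value at $(p_0,p_0)$. This preserves the approximation and gives
$$\tilde\chi(0)=\tilde\psi(0)=0\quad\text{for every }\epsilon.\tag{6}$$

Let $\tau$ bound all errors, both on the square and in $C^2([-6,6]\times I)$. Use the same approximant at every occurrence of a function in (5), obtaining $\tilde P$. For small $\tau$ we have $\|\tilde P\|_\infty\le5$ on the whole unit cube. Hence
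$$g_0=1,\qquad g_j=1+\tilde P_j/10$$
define a score network with $\frac12\le g_j\le\frac32$. In the coordinates $\xi$ it is $\dot\xi=-\xi+\tilde P$.

All constants in $O(\cdot)$ below depend only on $I$, the program, and the ideal functions. We fix a sufficiently small rational $\tau$, independently of $W$.

**The two speeds.** Let $b^\pm(\epsilon)$ be the fixed points of $\tilde\phi$ near $\pm1$. Define
$$r_\uparrow=\tilde\alpha(b^+)\tilde\psi'(0)-1,\qquad r_\downarrow=1-\tilde\alpha(b^-)\tilde\psi'(0),\qquad \rho=r_\downarrow/r_\uparrow .$$
These speeds are exactly the same for all registers and phases. The function $\rho$ is computable and is $O(\tau)$-close to $\rho_0$ in $C^1(I)$. It is therefore strictly increasing, with values in $(2,3)$.

**The initial state.** Consider the pairs $(m,n)$ of positive integers such that
$$\{\epsilon\in I:\ |m\rho(\epsilon)-n|\le40\}\subseteq W.\tag{7}$$
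This says that an effectively open set covers the compact interval $I$, which is semidecidable. Let $\nu$ be an index for the set of these pairs. It is computable from a program for $W$.

Take $\Lambda=\Lambda_0\nu\ln2$, where $\Lambda_0$ is a large fixed integer. Start the bits at the first phase, the registers at the depths in B.2, the latch at $-1$, and the brake at $1/4$. These rational values define $y^\circ$. Put
$$v_{\min}=e^{-2\nu\Lambda},\qquad \delta=\tau v_{\min}/10 .$$
Under the perturbations allowed in the lemma, $\xi$ stays in $[-6,6]^d$.

### B.4 Simulation of One Phase

Let $t_*$ be the first time at which $\lambda=1/2$, with $t_*=\infty$ if there is none.

Before $t_*$, the brake and every register satisfy
$$\dot v\ge-0.6v-\tau v_{\min}e^{-0.9t}\qquad\text{whenever }0<v\le1.$$
For the brake this holds at all times. It gives $v(t)\ge\frac12v_{\min}e^{-0.6t}$, so the perturbation divided by $v$ is $O(\tau e^{-0.3t})$. We apply this to the brake first. Before $t_*$ it gives $z\le\frac12e^{-t/4}$, and then (6) gives $\tilde\chi(z)=O(\tau e^{-t/4})$. That estimate justifies the displayed inequality for the registers.

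Let $V$ be the largest $v_i$ among the working registers, and let $H_k$ still denote the ideal expression in (5). Using (6) again, before $t_*$ we have
$$\dot b_k=-b_k+\tilde\phi(b_k)+H_k+O\big(\tau V+\tau e^{-t/4}\big),\qquad H_k=O(V),\tag{8}$$
$$\dot v_i/v_i=-1+\tilde\alpha(b_i)\,\tilde\psi(v_i)/v_i+O(\tau e^{-t/4}).\tag{9}$$

In particular, all depths change at bounded speed, and:

- if $b_i\ge-1/2$ and $v_i\le1$, the rate (9) lies in $[0.1,0.25]$;
- if $b_i\le-3/4$, the rate (9) is at most $-0.4$.

For a sign pattern $s$, write $\mathcal R(s)=\{b:s_lb_l\ge1/2\text{ for all }l\}$.

**A single flip.** Suppose the bits start in $\mathcal R(s)$, and no rule leaving $s$ in a direction other than $k$ has its trigger above $1/2$. As long as $s_kb_k>-1/2$ and the other bits remain on their sides, only rules on edges incident to $s$ can be active. For $l\ne k$ these push toward $s$, so
$$\tfrac{d}{dt}(s_lb_l)\ge1-s_lb_l-O(\tau).$$
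Thus each such $s_lb_l$ stays at least $1/2$, and exceeds $3/4$ after one time unit.

If $(s,i,k)$ is a rule and $v_i\ge3/4$ from then on, the quantity $u=-s_kb_k$ satisfies
$$\dot u\ge2-u-O(\tau).\tag{10}$$
Since $u\ge-6$, it reaches $1/2$ within two more time units. At that moment the bits enter the region of the next pattern.

**Claim.** *There is a constant $E$ for which the following holds up to time $t_*$. Suppose that at time $t_0$ the bits lie in $\mathcal R(s)$ for a phase $s$. Suppose the shallowest up working register $i$ is an intended trigger of $s$ and has depth at least $E$. Suppose every other up working register is deeper by at least $E$.*

*Then the bits follow the path of that transition and enter the region of the next phase at time*
$$t_1=t_0+L_i(t_0)/r_\uparrow+O(1).$$
*Throughout $[t_0,t_1]$, all depths evolve as in B.1, up to an additive $O(1)$.*

*Proof.* Let $t'$ be the first time an up working register reaches $v=1/2$. Until then no outgoing rule is active. The bits stay in $\mathcal R(s)$, with $s_lb_l\ge3/4$ after time $t_0+1$.

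On $[t_0+1,t']$, down registers decay at rate at least $0.4$. Up working registers grow at rate at least $0.1$ and finish at or below $1/2$. Hence $\int_{t_0}^{t'}V\,dt=O(1)$, however long the phase lasts.

The slope of $\tilde\phi$ is $O(\tau)$ on $1/2\le|b|\le6$. So (8) gives
$$\int_{t_0}^{t'}|b_k-b^{s_k}|\,dt=O(1),$$
where $b^{s_k}$ denotes $b^+$ or $b^-$ according to the sign $s_k$. Moreover, $\tilde\psi(v)/v=\tilde\psi'(0)+O(v)$. Integrating (9) shows that each working depth changes by $-r_\uparrow(t-t_0)+O(1)$ if it is up, and by $r_\downarrow(t-t_0)+O(1)$ if it is down.

The same integration applies to the sensor when it is down, and when it is up and below $v=1$. Once an up sensor reaches $1$, it stays in $[1,6]$, at depth $O(1)$.

For large $E$, it is therefore register $i$ that reaches $1/2$ at time $t'$, while the other up working registers have depth at least $E-O(1)$. Register $i$ reaches $3/4$ in bounded time. It remains at least $3/4$ until the last flip is complete, because $b_i\ge-1/2$ until then.

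The single-flip argument now carries the bits along the path in a bounded time that does not depend on $E$. For large $E$, no competing trigger reaches $1/2$ during that time, and all depths change by $O(1)$. ∎

### B.5 Accumulation of Errors

We argue by induction on the operations executed before $t_*$. While the Claim applies, each operation has the effect stated in B.1, up to an additive $O(1)$ in every depth.

Only boundedly many operations separate the ends of consecutive rounds. Thus $L_o\ge3^r\Lambda/2$ after $r$ rounds. In each round, every working register other than the timer is scaled or receives an addition. So these registers keep depth at least $\Lambda/2$ between operations.

Let $X$ be a counter difference, an accumulator value, or the sensor value. In round $r$, its update differs from the ideal update by $O((1+|X|)/L_o)$, and $|X|=O(\nu+r)$. The sum of these errors is
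$$\sum_{r\ge0}O\Big(\frac{\nu+r}{3^r\Lambda}\Big)=O(1/\Lambda_0)<\frac1{100}.$$
Rounds and comparisons do not amplify these errors. Tests affect only the accumulators and the sensor.

Every counter difference therefore stays within $1/100$ of its ideal value, which is an odd integer at each comparison. Compared registers consequently differ in depth by at least $L_o\ge E$. In every second phase, the timer is shallower than the other up working registers by at least $\Lambda/2-O(1)\ge E$. The Claim continues to apply, so the network executes the program correctly until $t_*$.

After a test for $(m,n)$, the accumulator and sensor values are at most $12(m+n+25)$. The clearing rounds bring the accumulator values into $[0,3/2]$ and the sensor value into $[-3/4,3/4]$. The same bounds hold initially. Hence, just before any test for a pair $(m,n)$,
$$m-1\le X_A\le m+2,\quad n-1\le X_B\le n+2,\quad 19\le X_C\le22,\quad |X_h|\le1.\tag{11}$$

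### B.6 Convergence

For a test, use the values in (11) to define
$$Y=\frac{X_h}{1+\rho}+\rho X_A-X_B .$$
Then $|Y-(m\rho-n)|\le8$.

Measure the sensor's depth in units of $(1+\rho)^2L_o/\rho$, which are much larger than the $O(1)$ errors. The sensor enters the armed phases at depth $\max(Y,0)$. During those phases it loses $X_C$, stopping if it reaches zero.

**The case $\epsilon\notin W$.** By (7), every tested pair has $|m\rho-n|>40$. There are two possibilities.

- If $Y\ge32$, the sensor stays below $v=1/16$ for as long as $b_{\rm arm}>1/2$.
- If $Y\le-32$, the sensor reaches $v=1$ before the arm bit is raised. It stays at least $1$ until the arm bit has been lowered, because that flip precedes the flip of its direction bit.

In both cases $\chi(b_{\rm arm})\beta(v_h)=0$ throughout. The latch stays within $O(\tau)$ of $-1$, so $t_*=\infty$. The program runs forever, and the timer's direction bit passes infinitely often between values at least $1/2$ and values at most $-1/2$. Its score therefore oscillates by at least $1/10$.

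**The case $\epsilon\in W$.** Take $m$ large and $n=\lfloor m\rho(\epsilon)\rfloor-9$. Since $\rho$ is continuous and strictly increasing, the set in (7) shrinks to $\{\epsilon\}$ as $m$ grows. So this pair is listed.

Suppose that $t_*=\infty$. Then the pair is eventually tested, with $1\le Y\le18\le X_C-1$. The sensor passes from $v=1/8$ to $v=1/2$ while $b_{\rm arm}\ge3/4$. Its growth rate is at most $1/4$, so the passage takes at least $4\ln4>2$ time units. During it, the latch satisfies (10) and reaches $1/2$. This contradiction shows that $t_*<\infty$.

No control over borderline tests is needed. Either such a test brings the latch to $1/2$, or the estimates of B.4 and B.5 continue to hold.

After $t_*$, the inequality $\dot\lambda\ge1-\lambda-O(\tau)$ brings the latch permanently above $3/4$. The brake is positive, and its equation becomes
$$\dot z=-z+\tfrac32\psi(z)+O(\tau z).$$
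It therefore eventually stays within $O(\tau)$ of $63/40$. Then $1-\tilde\chi(z)=O(\tau)$, so all bits and registers eventually stay within $O(\tau)$ of zero. The latch in turn eventually stays within $O(\tau)$ of $1$.

On a fixed ball around $(b,v,\lambda,z)=(0,0,1,63/40)$, the ideal map $P$ is constant and equals the center. Hence $\tilde P$ maps this ball into itself with Lipschitz constant $O(\tau)<1/2$. Its unique fixed point there is a linearly stable rest point. The trajectory eventually remains in the ball and the perturbation decays exponentially, so the trajectory converges exponentially to that point. ∎
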